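\documentclass[a4paper,11pt]{article}
\usepackage[scale={0.8,0.9},centering,includeheadfoot]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\def\mm#1{\ensuremath{\boldsymbol{#1}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An elementary proof of dimension independent convergence\\ for the preconditioned Krylov sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Krylov sampler for a large Gaussian random vector scales well only if its iteration count stays bounded as the dimension grows. For log-Gaussian Cox processes preconditioned by a shifted prior, \citet{Simpson2013} gave an error bound after $m$ steps of the form $C(a/m)^m$, with an explicit $a$ and with $C$ independent of the lattice. In this paper, we give a short, self-contained proof that needs no conjugate gradient theory and no estimate of eigenvalue decay. The error is bounded by a single determinant, which the Cauchy--Binet formula reduces to minors of the prior covariance matrix. The argument gives the bound for every $a>0$, and so for the original value whenever that value is positive, as it must be for the bound to hold. The $\mathcal{O}(n\log n)$ cost of a proposal follows regardless of its sign.
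\end{abstract}

\paragraph{Keywords:} Cauchy--Binet formula; Gaussian random field; Lanczos algorithm; Log-Gaussian Cox process; Preconditioning; Superlinear convergence.

\section{Introduction}

Many Markov chain Monte Carlo methods in spatial statistics draw a high-dimensional Gaussian vector at every step. When its precision matrix $\mm{A}$ is too large to factorise, one can draw white noise $\mm{z}$ and approximate $\mm{A}^{-1/2}\mm{z}$ by the Lanczos algorithm, usually after preconditioning \citep{Simpson2013,Chow2014}. The main result of \citet[Theorem~2]{Simpson2013} is that, for a log-Gaussian Cox process on a torus, a circulant preconditioner makes this approximation converge super-geometrically, at a rate that does not deteriorate as the lattice is refined.

The original proof is a trace calculation resting on two quoted theorems. The first bounds the sampling error by a conjugate gradient residual, through an integral representation of the inverse square root \citep{Ilic2010}. The second is the superlinear convergence of conjugate gradients \citep{Axelsson2009}, which goes back to \citet{Winther1980} and combines the optimality of that method with a polynomial vanishing at the outlying eigenvalues. The near-optimality theorems of \citet{Schweitzer2025} and \citet{Chen2026} could now replace the first of these, but the polynomial would still have to be built and the eigenvalues controlled uniformly over lattices.

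In this paper, we do without both theorems. The interpolation remainder bounds the error by the product of the off-diagonal Lanczos coefficients. That product is the determinant of a triangular matrix, and expanding it leaves only determinants of prior covariance matrices. These are small because, among many points in a bounded window, most lie close to an earlier one.

Each of these devices has a history. The interpolation property of the Lanczos approximation is in \citet{Saad1992}, and error bounds involving the product of the off-diagonal coefficients appear in \citet{Diele2009} and \citet{Jawecki2020}. The closest approach to ours bounds this product by singular values of a compact operator \citep{Nevanlinna1993,Moret1997}; \citet{Novati2011} applies it to matrix functions. Our expansion in minors, with its factorial gain, follows the classical estimate of \citet{Fredholm1903}. Bounding a kernel determinant through conditional variances and coverings is familiar in kernel approximation \citep[see, for example,][Remark~2]{Greedy2026}. What we add is their combination, which passes from the Lanczos coefficients to the covariance function without going through the spectrum.

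The paper is organised as follows. Section~\ref{sec:LGCP} describes the model and Section~\ref{sec:krylov} the sampler. In Section~\ref{sec:main}, we state the theorem and compare it with the original, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendices~\ref{app:lanczos} and~\ref{app:main}.

\section{Motivating example: Langevin proposals for a log-Gaussian Cox process} \label{sec:LGCP}

Let $x(\cdot)$ be a Gaussian random field on the flat torus $W=[0,1]^2$ with continuous\footnote{This is no restriction once the field is jointly measurable, the usual condition for integrating it over $W$. After centring, $2(c(0)-c(h))=\mathbb{E}\int_W(x(s+h)-x(s))^2\,ds\to0$ as $h\to0$, by continuity of translation in $L^2(W)$ and dominated convergence.} stationary covariance function $c$, and put $\sigma^2=c(0)$. On a lattice with $n=n_1n_2$ sites $s_i$, the values $x_i=x(s_i)$ have the block circulant prior covariance matrix
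\[
\mm{\Sigma}=\mm{Q}^{-1}=[c(s_i-s_j)]_{i,j=1}^n .
\]
We observe $k$ realisations of the Cox process, containing $N$ points in all. In the discretised model, the total count $y_i$ in cell $i$ is Poisson with mean $ke^{x_i}/n$. The Fisher information is then $\mm{H}=\diag(ke^{x_i}/n)$, and the gradient $\mm{g}$ of the log-likelihood has entries $g_i=y_i-H_{ii}$. The simplified manifold MALA (sMMALA) proposal of \citet{Girolami2011}, in the form used by \citet{Simpson2013}, is
\begin{equation} \label{proposal}
\mm{x}^*\mid\mm{x}\sim N\left(\mm{x}+\frac{\delta^2}{2}(\mm{Q}+\mm{H})^{-1}\mm{g},\ \delta^2(\mm{Q}+\mm{H})^{-1}\right).
\end{equation}
Throughout, the data, the step size $\delta$ and the realisation of the field at which $\mm{H}$ is evaluated are fixed while the lattice is refined. We omit the subscript $n$ on matrices.

\section{The error of the Krylov sampler} \label{sec:krylov}

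Let $\mm{A}$ be symmetric positive definite. Starting from $\mm{v}_1=\mm{z}/\norm{\mm{z}}$, the Lanczos algorithm in exact arithmetic produces orthonormal vectors $\mm{v}_1,\mm{v}_2,\ldots$ with
\begin{equation} \label{lanczos}
\mm{A}\mm{V}_m=\mm{V}_m\mm{T}_m+\beta_m\mm{v}_{m+1}\mm{e}_m^T .
\end{equation}
Here $\mm{V}_m=[\mm{v}_1,\ldots,\mm{v}_m]$, $\beta_m\geq0$, and $\mm{T}_m=\mm{V}_m^T\mm{A}\mm{V}_m$ is tridiagonal with positive off-diagonal entries $\beta_1,\ldots,\beta_{m-1}$. The target and its approximation are
\[
\mm{u}=\mm{A}^{-p}\mm{z},\qquad \mm{u}_m=\norm{\mm{z}}\,\mm{V}_m\mm{T}_m^{-p}\mm{e}_1 .
\]
The Krylov sampler is the case $p=1/2$. We also allow $p=1$, which supplies the mean of \eqref{proposal}. The following bound is of a standard type and is proved in Appendix~\ref{app:lanczos}. We write $\preceq$ for the positive semi-definite order.

\begin{proposition} \label{prop:lanczos}
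If $\mm{A}\succeq\gamma^{-1}\mm{I}$ with $\gamma\geq1$, and $p\in\{1/2,1\}$, then
\[
\norm{\mm{u}-\mm{u}_m}\leq\gamma^{m+1}\norm{\mm{z}}\,\beta_1\beta_2\cdots\beta_m .
\]
\end{proposition}

In particular, if $\beta_m=0$ then the algorithm stops at the exact answer, and we set $\mm{u}_j=\mm{u}$ for $j>m$. For $\mm{z}=\mm{0}$, all iterates are taken to be zero.

\section{Removing the dependence on the lattice: A determinant approach} \label{sec:main}

Take a positive definite preconditioner $\mm{M}=\mm{Q}+\alpha_n\mm{I}=\mm{F}\mm{F}^T$ and put $\mm{G}=\mm{F}^{-T}$. The sampler is applied to
\[
\mm{A}=\mm{G}^T(\mm{Q}+\mm{H})\mm{G}=\mm{I}+\mm{K},\qquad \mm{K}=\mm{G}^T\mm{D}\mm{G},\qquad \mm{D}=\mm{H}-\alpha_n\mm{I}=\diag(d_i).
\]
Since $\mm{G}\mm{A}^{-1}\mm{G}^T=(\mm{Q}+\mm{H})^{-1}$, an exact draw from \eqref{proposal} is
\begin{equation} \label{draw}
\mm{x}^*=\mm{x}+\frac{\delta^2}{2}\mm{G}\mm{A}^{-1}(\mm{G}^T\mm{g})+\delta\,\mm{G}\mm{A}^{-1/2}\mm{z},\qquad \mm{z}\sim N(\mm{0},\mm{I}).
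\end{equation}

\subsection{Running example: A bounded number of steps for sMMALA}

In the argument of \citet{Simpson2013}, the three sequences
\begin{equation} \label{sequences}
\frac1n\sum_{i=1}^n e^{x_i},\qquad n\alpha_n,\qquad [\mm{M}^{-1}]_{11}=\frac1n\tr\mm{M}^{-1}
\end{equation}
are taken to have finite limits, the first two being $\Lambda=\int_W\exp(x(s))\,ds$ and $C_\alpha$. We need only that they are bounded. This is automatic for the first if the realisation is continuous, and for the third if $\alpha_n\geq0$. Boundedness makes the constants
\[
S=\sup_n\left(\tr\mm{H}+n|\alpha_n|\right),\qquad \gamma=1+\sup_n|\alpha_n|\max\left(\tr\mm{Q}^{-1},\tr\mm{M}^{-1}\right)
\]
finite. When the preconditioner is the prior itself, $\gamma=1$.

\begin{theorem} \label{thm:main}
Suppose that the sequences \eqref{sequences} are bounded. For every $a>0$ there is a constant $C$, depending only on $a$, $c$, $S$ and $\gamma$, such that for every lattice, every $\mm{z}$, every $m\geq1$ and $p\in\{1/2,1\}$,
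\begin{equation} \label{main}
\norm{\mm{u}-\mm{u}_m}\leq C\,\xi(\mm{z})\left(\frac{a}{m}\right)^m .
\end{equation}
The scale factor $\xi(\mm{z})=\norm{\mm{K}\mm{z}}/(\gamma\sigma^2S)$ is at most $\norm{\mm{z}}$, and $\mathbb{E}\,\xi(\mm{z})^2\leq1$ when $\mm{z}\sim N(\mm{0},\mm{I})$. Consequently, the proposal \eqref{proposal} can be generated in $\mathcal{O}(n\log n)$ operations to any prescribed root mean square accuracy in the maximum norm.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. It uses the likelihood only through the facts that $\mm{H}$ is non-negative, diagonal and of bounded trace, and that $\sum_i|g_i|$ is bounded.

\subsection{Connection with the original statement}

If $\Lambda>C_\alpha$, the choice $a=\Lambda-C_\alpha$ gives the bound of \citet{Simpson2013},
\begin{equation} \label{original}
\norm{\mm{u}-\mm{u}_m}\leq C\left(\frac{\int_W\exp(x(s))\,ds-C_\alpha}{m}\right)^m ,
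\end{equation}
with $C$ independent of $n$. It holds for every $\norm{\mm{z}}\leq1$, and it holds in root mean square for white noise. By Markov's inequality it also holds for an individual sample, for all $m$ at once, with probability at least $1-t^{-2}$ if $C$ is replaced by $tC$.

The original statement leaves two qualifications implicit, and neither can be dropped. First, the error is homogeneous of degree one in $\mm{z}$, so no constant can serve for all $\mm{z}$ unless the error vanishes. Second, \eqref{original} is false if $\Lambda\leq C_\alpha$. Its right-hand side is then non-positive at $m=1$, whereas $\mm{u}_1$ is a multiple of $\mm{z}$ and so differs from $\mm{u}$ unless $\mm{z}$ is an eigenvector of $\mm{A}$. The bound \eqref{main} and the operation count remain valid in that case.

The determinant argument also avoids three pieces of work that the trace calculation leaves undone. The conjugate gradient estimate involves the absolute values of the eigenvalues of $\mm{K}$, which the trace does not control when $\mm{D}$ is indefinite. It places further constants, such as the limit of $[\mm{M}^{-1}]_{11}$, inside the $m$th power, where $C$ cannot absorb them. Finally, it is proportional to $\norm{\mm{z}}$, which is about $\sqrt n$ for white noise. In our proof the signs of the $d_i$ play no role, the numerator $a$ is arbitrary, and $\norm{\mm{z}}$ enters only through $\norm{\mm{z}}\beta_1\leq\norm{\mm{K}\mm{z}}$.

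\section{Conclusion} \label{sec:conclusion}

The dimension independence of the preconditioned Krylov sampler follows from an interpolation remainder and one determinant expansion. The torus is needed only to make matrix-vector products fast. Provided that $S$ and $\gamma$ are finite, the proof of \eqref{main} applies unchanged to irregular sites and to any continuous covariance function on a compact window, with $\sigma^2$ the largest variance. We have not tried to make $C$ small, and we have not considered rounding errors.

\appendix

\section{Proof of Proposition \ref{prop:lanczos}} \label{app:lanczos}

As $\mm{T}_m$ is tridiagonal, $\mm{e}_m^T\mm{T}_m^j\mm{e}_1$ is zero for $j<m-1$ and equals $\beta_1\cdots\beta_{m-1}$ for $j=m-1$. Repeated use of \eqref{lanczos} therefore gives
\[
\mm{A}^j\mm{v}_1=\mm{V}_m\mm{T}_m^j\mm{e}_1\quad(0\leq j<m),\qquad \mm{A}^m\mm{v}_1=\mm{V}_m\mm{T}_m^m\mm{e}_1+\beta_1\cdots\beta_m\mm{v}_{m+1}.
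\]
Let $\chi(t)=\det(t\mm{I}-\mm{T}_m)$. Its roots lie in $[\gamma^{-1},\infty)$, and they are simple because $\beta_1,\ldots,\beta_{m-1}\neq0$. Let $q$ be the polynomial of degree less than $m$ that interpolates $f(t)=t^{-p}$ at these roots. Since $q(\mm{T}_m)=f(\mm{T}_m)$ and $\chi(\mm{T}_m)=\mm{0}$, the identities above show that
\[
\mm{u}_m=q(\mm{A})\mm{z},\qquad \norm{\chi(\mm{A})\mm{z}}=\norm{\mm{z}}\,\beta_1\cdots\beta_m .
\]
On $[\gamma^{-1},\infty)$ we have $|f^{(m)}(t)|/m!\leq t^{-m-p}\leq\gamma^{m+1}$, so the Lagrange remainder formula gives $|f-q|\leq\gamma^{m+1}|\chi|$ there. Diagonalising $\mm{A}$, we obtain $\norm{(f-q)(\mm{A})\mm{z}}\leq\gamma^{m+1}\norm{\chi(\mm{A})\mm{z}}$. \qed

\section{Proof of Theorem \ref{thm:main}} \label{app:main}

Every positive definite $\mm{B}$ satisfies $\mm{I}\preceq(\tr\mm{B}^{-1})\mm{B}$. Hence $\mm{M}\preceq\mm{Q}+|\alpha_n|\mm{I}\preceq\gamma\mm{Q}$ and, in the same way, $\mm{Q}\preceq\gamma\mm{M}$. It follows that
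\begin{equation} \label{order}
\mm{A}\succeq\gamma^{-1}\mm{I},\qquad \mm{G}\mm{G}^T=\mm{M}^{-1}\preceq\gamma\mm{\Sigma}.
\end{equation}
Note also that $\sum_i|d_i|\leq S$. For a set $J$ of sites, $\mm{G}_J$ denotes the corresponding rows of $\mm{G}$ and $\mm{\Sigma}_{JJ}$ the corresponding principal submatrix of $\mm{\Sigma}$.

\paragraph{Minors of the covariance matrix.}
Put $\eta=\min\{\sigma^2,\,a/(2e\gamma^2S)\}$. By continuity of $c$, we can cut $W$ into $r$ squares, with $r$ depending only on $c$ and $\eta$, so that $\Var(x(s)-x(s'))\leq\eta$ under the prior whenever $s$ and $s'$ share a square. Now $\det\mm{\Sigma}_{JJ}$ is the product, over $i\in J$, of the conditional variance of $x_i$ given the earlier $x_j$ with $j\in J$. Every factor is at most $\sigma^2$. A factor is at most $\eta$ if an earlier site lies in the same square, which is so for all but at most $r$ of them. Thus
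\begin{equation} \label{minor}
\det\mm{\Sigma}_{JJ}\leq(\sigma^2/\eta)^r\,\eta^{|J|}.
\end{equation}

\paragraph{The product of the Lanczos coefficients.}
We may assume that $\beta_1,\ldots,\beta_m>0$, since otherwise $\mm{u}_m=\mm{u}$. For $m\geq2$, let $\mm{U}=[\mm{v}_2,\ldots,\mm{v}_m]$ and $\mm{U}_+=[\mm{v}_3,\ldots,\mm{v}_{m+1}]$. By \eqref{lanczos}, the matrix $\mm{U}_+^T\mm{K}\mm{U}=(\mm{G}\mm{U}_+)^T\mm{D}(\mm{G}\mm{U})$ is upper triangular with diagonal $\beta_2,\ldots,\beta_m$. The Cauchy--Binet formula gives
\[
\beta_2\cdots\beta_m=\sum_{|J|=m-1}\det(\mm{G}_J\mm{U}_+)\det(\mm{G}_J\mm{U})\prod_{i\in J}d_i .
\]
Since $\mm{U}\mm{U}^T\preceq\mm{I}$, we see from \eqref{order} that
\[
\det(\mm{G}_J\mm{U})^2=\det(\mm{G}_J\mm{U}\mm{U}^T\mm{G}_J^T)\leq\gamma^{m-1}\det\mm{\Sigma}_{JJ},
\]
and likewise for $\mm{U}_+$. Each product $\prod_{i\in J}|d_i|$ occurs $(m-1)!$ times in the expansion of $(\sum_i|d_i|)^{m-1}$. Together with \eqref{minor}, this yields
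\begin{equation} \label{product}
\beta_2\cdots\beta_m\leq(\sigma^2/\eta)^r\,\frac{(\gamma S\eta)^{m-1}}{(m-1)!},
\end{equation}
which also holds for $m=1$, when the product is empty.

\paragraph{The error bound.}
The remaining coefficient satisfies $\norm{\mm{z}}\beta_1=\mm{v}_2^T\mm{K}\mm{z}\leq\gamma\sigma^2S\,\xi(\mm{z})$. Put $C=\gamma(\sigma^2/\eta)^{r+1}$. Proposition~\ref{prop:lanczos}, \eqref{product} and $1/(m-1)!=m/m!\leq(2e/m)^m$ give
\[
\norm{\mm{u}-\mm{u}_m}\leq C\,\xi(\mm{z})\,\frac{(\gamma^2S\eta)^m}{(m-1)!}\leq C\,\xi(\mm{z})\left(\frac am\right)^m ,
\]
which is \eqref{main}. By \eqref{order}, each row $\mm{G}_i$ has norm at most $\sigma\sqrt\gamma$, so $\mm{K}=\sum_id_i\mm{G}_i^T\mm{G}_i$ has Frobenius norm $\norm{\mm{K}}_F\leq\gamma\sigma^2S$. Both claims about $\xi$ follow, because $\norm{\mm{K}\mm{z}}\leq\norm{\mm{K}}_F\norm{\mm{z}}$ and, for white noise, $\mathbb{E}\norm{\mm{K}\mm{z}}^2=\norm{\mm{K}}_F^2$.

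\paragraph{The cost.}
The same bound on the rows gives $\norm{\mm{G}\mm{w}}_\infty\leq\sigma\sqrt\gamma\,\norm{\mm{w}}$ for all $\mm{w}$, and
\[
\norm{\mm{G}^T\mm{g}}\leq\sigma\sqrt\gamma\sum_i|g_i|\leq\sigma\sqrt\gamma\,(N+S).
\]
Apply \eqref{main} to the two matrix functions in \eqref{draw}. After $m$ steps for each, the root mean square of the maximum-norm error in $\mm{x}^*$ is at most $(a/m)^m$ times a constant independent of $n$ and $m$. A single $m$ therefore achieves a prescribed accuracy on every lattice. With the block circulant factor $\mm{F}=\mm{M}^{1/2}$, each product with $\mm{G}$ or $\mm{A}$ takes $\mathcal{O}(n\log n)$ operations by the fast Fourier transform. The total cost is $\mathcal{O}(mn\log n+m^3)=\mathcal{O}(n\log n)$. \qed

\end{document}
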